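\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathptmx,enumitem,geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ve}{\varepsilon}
\newcommand{\vp}{\varphi}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\gconv}{\xrightarrow{\ \gamma\ }}
\newcommand{\cA}{\mathcal{A}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{\bfseries How many holes does \v{S}ver\'ak's theorem allow?
Sharp thresholds for the geometry dependence of Dirichlet eigenvalues in the plane}
\author{Claude}
\date{Autonomous unpublished manuscript}

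\begin{document}
\maketitle

\begin{abstract}
By \v{S}ver\'ak's theorem, Hausdorff convergence of open subsets of a planar box implies convergence of their Dirichlet eigenvalues, as long as the number of holes stays bounded. We determine how fast this number may grow as the Hausdorff distance $\ve$ to the limit tends to zero. For symmetric uniformly elliptic operators in divergence form, the optimal condition is $O(\log(1/\ve))$ for the class of all limit sets, $o(1/\ve)$ for the class of limits with finitely many holes, and $o(1/\ve^2)$ for each Jordan or Lipschitz limit compactly contained in the box. Holes whose diameter exceeds a fixed power of $\ve$ need not be counted. When a limit with finitely many holes is approximated using $\tau/\ve^2$ holes, we identify the smallest limiting value of each eigenvalue. We also find the order of the modulus of continuity of the reciprocal eigenvalues on sets with at most $p\ge1$ holes. For the Laplacian, we find the worst-case order of the error in the first eigenvalue near a convex domain and near a slit rectangle.
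\end{abstract}

\section{Introduction}

The domain of an elliptic boundary value problem is seldom known exactly, and one would like its eigenvalues to be insensitive to small errors in the geometry. The simplest measure of such an error is the Hausdorff distance. On its own it does not control the eigenvalues, since a wall can be imitated by many tiny obstacles that have almost no effect on the solutions. In the plane, \v{S}ver\'ak \cite{Sv} proved that this cannot happen if the number of holes stays bounded.

Francesconi, Kar\'atson, Lados and Rowlett \cite{FKLR} recently applied this theorem to iterative solvers for convection-diffusion equations. They estimate the relative residuals of preconditioned GMRES by
\begin{equation}\label{eq:q}
q_n(\Omega)=\prod_{j=1}^n\bigl(1+\tilde K\lambda_j(\Omega)\bigr)^{-1/2},
\end{equation}
where $\tilde K>0$ is a constant and $\lambda_j(\Omega)$ are the Dirichlet eigenvalues of the principal part. Under \v{S}ver\'ak's hypothesis they show that $q_n$ is continuous, uniformly in $n$. They also give a counterexample without that hypothesis, the \emph{Ball Pit}, in which a slit of unit length is replaced by $k$ tiny discs. Its Hausdorff distance to the limit is about $1/(2k)$. A wide range of growth rates lies between the theorem and the counterexample, and our goal is to locate the point where continuity breaks down.

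The answer depends on the limit set. At Hausdorff distance $\ve$, the following bounds on the number of holes guarantee continuity, and none of them can be weakened (Theorem~\ref{th:sharp}). In the last two rows the arc or the domain is compactly contained in the box.
\begin{center}
\begin{tabular}{ll}
\hline
limit set & number of holes\\
\hline
arbitrary & $O(\log(1/\ve))$\\
arbitrary, with finitely many holes & $o(\ve^{-1})$\\
a box slit along a given Ahlfors $s$-regular arc & $o(\ve^{-s})$\\
a given Jordan or Lipschitz domain & $o(\ve^{-2})$\\
\hline
\end{tabular}
\end{center}
Nothing is assumed about the shape, size or position of the holes. The first row extends \v{S}ver\'ak's theorem with no additional hypothesis. We then study what happens at the thresholds. With $\tau/\ve^2$ holes the eigenvalues of a finitely connected set can be lowered exactly as far as by adding an area $\frac{3\sqrt3}{2}\tau$ to it. With $\tau/\ve$ holes one can erase a length $2\tau$ of a straight slit, and no more. In particular, the Ball Pit erases its slit with asymptotically the fewest possible holes.

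There is a large literature on related questions; see \cite{BB,HP}. Bucur and Zol\'esio \cite{BZ} replace the topological hypothesis by a uniform capacity density condition. This permits many holes, but restricts their geometry. For evenly distributed discs, the critical radii are known from the work of Rauch and Taylor \cite{RT} and of Cioranescu and Murat \cite{CM}. R\"osler and Stepanenko \cite{RS} prove convergence for rough planar domains through a Poincar\'e inequality near the boundary, a relative of our Lemma~\ref{lem:layer}. Closest in spirit is the work of Kalmykov and Kovalev \cite{KK}, who show that fast Hausdorff convergence compensates for degenerating uniform perfectness in the continuity of logarithmic capacity. Rates of eigenvalue convergence are known under Hardy inequalities or regularity assumptions, for nested perturbations or within a uniformly regular class \cite{Da,CGI,LMS}. We are not aware of earlier thresholds or rates in terms of the number of otherwise unrestricted holes. Our tools are classical, and we indicate their origin where they are used.

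Section~\ref{s:thresholds} establishes the thresholds and gives the examples that show their sharpness. Section~\ref{s:critical} treats the critical number of holes. Section~\ref{s:rates} contains error estimates with matching lower bounds, and ends with some open questions.

\section{Continuous domain dependence with a growing number of holes}\label{s:thresholds}

In this section we first estimate a Sobolev function near the boundary in terms of the number of very small holes. We deduce sufficient conditions for continuity from this estimate, and then show that they are optimal.

\subsection{Notation and background}

Fix an open rectangle $B\subset\R^2$ and a measurable symmetric matrix $G$ on $B$ with $mI\le G\le MI$, where $m>0$. Put $a(u,v)=\int G\nabla u\cdot\nabla v$. We write $\|\cdot\|$ for the $L^2$ norm and the corresponding operator norm, and $D(x,r)$ for an open disc.

Let $\Omega\subset B$ be open and nonempty. Functions in $H^1_0(\Omega)$ are extended by zero. For $f\in L^2(B)$, let $R_\Omega f\in H^1_0(\Omega)$ be the weak solution of $-\operatorname{div}(G\nabla u)=f$ in $\Omega$. The nonzero eigenvalues of $R_\Omega$ are the numbers $1/\lambda_j(\Omega)$.

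A \emph{hole} of $\Omega$ is a bounded connected component of $\Omega^c=\R^2\setminus\Omega$, and $\#\Omega$ is the number of holes. By $d_H(V,\Omega)$ we mean the Hausdorff distance between $V^c$ and $\Omega^c$. It does not change if the complements are taken in $\overline B$. Note that
\begin{equation}\label{eq:inner}
d_H(V,\Omega)\le\ve\quad\Longrightarrow\quad
\Omega^\ve:=\{x:\dist(x,\Omega^c)>\ve\}\subset V .
\end{equation}

We use the following standard facts \cite{AH,BB,HP}. A set is \emph{polar} if it has zero capacity, and ``q.e.'' means outside a polar set.
\begin{enumerate}[label=(F\arabic*)]
\item We identify $u\in H^1(\R^2)$ with its quasi-continuous representative. For q.e.\ $x$, the value $u(x)$ is the limit of the means of $u$ over $D(x,r)$ as $r\to0$. We have $u\in H^1_0(\Omega)$ if and only if $u=0$ q.e.\ on $\Omega^c$. In particular, removing finitely many points does not change $H^1_0(\Omega)$.
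\item A finite measure $\nu\ge0$ with compact support has \emph{finite energy} if $I(\nu)=\iint\log^+\frac1{|x-y|}\,d\nu\,d\nu<\infty$. It then vanishes on polar sets and acts on $H^1(\R^2)$ by integration, with $\|\nu\|_{H^{-1}}^2\le C(\nu(\R^2)^2+I(\nu))$. A Borel set is nonpolar if and only if it contains the support of a probability measure of finite energy.
\item One writes $\Omega_k\gconv\Omega$ if $R_{\Omega_k}f\to R_\Omega f$ for all $f\in L^2(B)$. This is equivalent to Mosco convergence of the spaces $H^1_0(\Omega_k)$, whatever $G$ is. It implies $\|R_{\Omega_k}-R_\Omega\|\to0$, and hence convergence of every eigenvalue.
\end{enumerate}
If $d_H(\Omega_k,\Omega)\to0$, then \eqref{eq:inner} gives one half of Mosco convergence. To prove $\gamma$-convergence it remains to show that every weak limit of functions $u_k\in H^1_0(\Omega_k)$, along a subsequence, lies in $H^1_0(\Omega)$.

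We also need a lower bound. Let $A$ be connected, with normalized first eigenfunction $\vp_1$, which is continuous and positive in $A$. For open $\Omega\subset A$,
\begin{equation}\label{eq:gap}
\lambda_1(\Omega)-\lambda_1(A)\ \ge\ \frac12\Bigl(1-\frac{\lambda_1(A)}{\lambda_2(A)}\Bigr)
\inf_{v\in H^1_0(\Omega)}a(\vp_1-v,\vp_1-v).
\end{equation}
Indeed, write a normalized first eigenfunction of $\Omega$ as $\alpha\vp_1+w$ with $w\perp\vp_1$. The left side is at least $(1-\lambda_1(A)/\lambda_2(A))\,a(w,w)$. The infimum is at most $2a(w,w)$: take $v=\vp_1+w/\alpha$ if $\alpha^2\ge1/2$, and $v=0$ otherwise. In particular, $\lambda_1(\Omega)>\lambda_1(A)$ whenever $A\setminus\Omega$ is nonpolar.

\subsection{An estimate near the boundary}

Only very small holes are harmful, so we count them in the following way.

\begin{definition}
For an open set $V\subset B$ and $\ve>0$, the \emph{effective number of holes} $N_\ve(V)$ is the least integer $n\ge0$ such that at most $n$ holes of $V$ have diameter less than $e^{-n}\ve$. It is $\infty$ if there is no such integer.
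\end{definition}

Clearly $N_\ve(V)\le\#V$. More generally, if all but $p$ holes have diameter at least $\delta$, then
\begin{equation}\label{eq:index}
N_\ve(V)\le\max\{p,\lceil\log(\ve/\delta)\rceil\}.
\end{equation}
Part (a) of the next lemma is a form of the capacitary Poincar\'e inequality; compare \cite{RT,RS}.

\begin{lemma}\label{lem:layer}
There is an absolute constant $C$ such that the following holds for all open $V\subset B$, $z\in H^1_0(V)$ and $\ve>0$.
\begin{enumerate}[label=(\alph*)]
\item If $0<\delta\le\ve$ and $L$ is the union of the components of $V^c$ of diameter at least $\delta$, then
\[
\int_{\{\dist(\cdot,L)\le2\ve\}}z^2\le C\ve^2\bigl(1+\log(\ve/\delta)\bigr)\|\nabla z\|^2 .
\]
\item If $z$ is bounded and $N_\ve(V)<\infty$, then
\[
\int_{\{\dist(\cdot,V^c)\le2\ve\}}z^2\le C\ve^2\bigl(1+N_\ve(V)\bigr)\bigl(\|\nabla z\|^2+\|z\|_\infty^2\bigr).
\]
\end{enumerate}
\end{lemma}

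\begin{proof}
(a) We may assume $z\in C_c^\infty(V)$. Use polar coordinates about a point $y\in L$, and put $e=\int_{D(y,4\ve)}|\nabla z|^2$. Every circle of radius $t<\delta/2$ meets the component of $y$, so $z$ has a zero on it. Wirtinger's inequality gives
\[
\int_0^{2\pi}z(t,\vartheta)^2d\vartheta\le4t^2\int_0^{2\pi}|\nabla z(t,\vartheta)|^2d\vartheta .
\]
Integrating against $dt/t$, we find $t\in(\delta/4,\delta/2)$ for which the left side is at most $4e/\log2$. For $0<r<4\ve$, the Cauchy--Schwarz inequality along rays gives
\[
\int_0^{2\pi}|z(r,\vartheta)-z(t,\vartheta)|^2d\vartheta\le|\log(r/t)|\,e .
\]
Integration against $r\,dr$ yields $\int_{D(y,4\ve)}z^2\le C\ve^2(1+\log(\ve/\delta))\,e$. Now sum over a maximal $\ve$-separated set of points $y\in L$. The discs $D(y,4\ve)$ cover the region of integration and have bounded overlap.

(b) Let $n=N_\ve(V)$ and apply (a) with $\delta=e^{-n}\ve$. At most $n$ holes lie outside $L$. The points within $2\ve$ of them fill an area of at most $9\pi n\ve^2$.
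\end{proof}

To pass to the limit, we test against measures carried by the limit complement. For a measure $\nu$ put
\[
J_\nu(\ve)=(\nu\times\nu)\{(x,y):|x-y|<2\ve\}.
\]

\begin{proposition}\label{prop:measure}
Let $d_H(\Omega_k,\Omega)\le\ve_k\to0$, and let $u_k\in H^1_0(\Omega_k)$ converge weakly to $u$ in $H^1_0(B)$. Let $\nu$ be a measure of finite energy supported in $\Omega^c$. If
\[
\bigl(1+N_{\ve_k}(\Omega_k)\bigr)J_\nu(\ve_k)\to0,
\]
then $u=0$ $\nu$-almost everywhere.
\end{proposition}

\begin{proof}
The functions $z_k=\min\{|u_k|,1\}\in H^1_0(\Omega_k)$ are bounded in $H^1$. They converge to $z=\min\{|u|,1\}$ in $L^2$, hence weakly in $H^1$. The mollifications
\[
\nu_k(x)=\nu(D(x,\ve_k))/(\pi\ve_k^2)
\]
converge to $\nu$ strongly in $H^{-1}(\R^2)$. They vanish where $\dist(\cdot,\Omega_k^c)>2\ve_k$, and Fubini's theorem gives $\|\nu_k\|^2\le J_\nu(\ve_k)/(\pi\ve_k^2)$. By the Cauchy--Schwarz inequality and Lemma~\ref{lem:layer}(b),
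\[
\Bigl(\int z\,d\nu\Bigr)^2=\lim_k\Bigl(\int z_k\nu_k\Bigr)^2
\le C\limsup_k\bigl(1+N_{\ve_k}(\Omega_k)\bigr)J_\nu(\ve_k)=0. \qedhere
\]
\end{proof}

\subsection{Sufficient conditions for continuity}

We denote the $s$-dimensional Hausdorff content by $\mathcal H^s_\infty$. The set $\Omega$ is called \emph{Kac regular} if every $u\in H^1_0(B)$ that vanishes almost everywhere on $\Omega^c$ belongs to $H^1_0(\Omega)$.

\begin{theorem}\label{th:suff}
Let $\Omega_k,\Omega\subset B$ be open, let $d_H(\Omega_k,\Omega)\le\ve_k\to0$, and put $N_k=N_{\ve_k}(\Omega_k)$. Then $\Omega_k\gconv\Omega$ in each of the following cases.
\begin{enumerate}[label=(\roman*)]
\item $N_k=O(\log(1/\ve_k))$.
\item $N_k=o(\ve_k^{-s})$ for some $s\in(0,2]$ such that
\begin{equation}\label{eq:thick}
\limsup_{r\to0}r^{-s}\,\mathcal H^s_\infty\bigl(\Omega^c\cap\overline{D(x,r)}\bigr)>0\qquad\text{for q.e. }x\in\Omega^c .
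\end{equation}
\item $N_k=o(\ve_k^{-2})$ and $\Omega$ is Kac regular.
\end{enumerate}
Condition \eqref{eq:thick} holds with $s=1$ if $\Omega$ has at most countably many holes. Jordan domains and Lipschitz domains are Kac regular.
\end{theorem}

\begin{proof}
The hypotheses pass to subsequences. So let $u_k\in H^1_0(\Omega_k)$ converge weakly to $u$. We must show that $u=0$ q.e.\ on $\Omega^c$.

(i) Otherwise $\{x\in\Omega^c:u(x)\ne0\}$ contains the support of a probability measure $\nu$ of finite energy. By dominated convergence,
\[
J_\nu(\ve)\log\frac1{2\ve}\le\iint_{|x-y|<2\ve}\log\frac1{|x-y|}\,d\nu\,d\nu\longrightarrow0 .
\]
Proposition~\ref{prop:measure} gives $u=0$ $\nu$-a.e., a contradiction.

(ii) Let $x$ satisfy \eqref{eq:thick} and the mean value property in (F1). By Frostman's lemma, along a sequence $r\to0$ there are probability measures $\nu_r$ on $\Omega^c\cap\overline{D(x,r)}$ with
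\begin{equation}\label{eq:frost}
\nu_r(D(y,t))\le C_x\,(t/r)^s\qquad(y\in\R^2,\ t>0).
\end{equation}
Each $\nu_r$ has finite energy, and $J_{\nu_r}(\ve)=O(\ve^s)$. Thus $\int u\,d\nu_r=0$ by Proposition~\ref{prop:measure}. When rescaled to the unit disc, the measures $\nu_r$ have uniformly bounded energy. Let $\bar u_r$ be the mean of $u$ over $D(x,2r)$. After the same rescaling, apply (F2) to a cut-off of $u-\bar u_r$ and use Poincar\'e's inequality. This gives
\begin{equation}\label{eq:mean}
|\bar u_r|=\Bigl|\int(u-\bar u_r)\,d\nu_r\Bigr|\le C_x'\,\|\nabla u\|_{L^2(D(x,2r))}\longrightarrow0 .
\end{equation}
Hence $u(x)=0$.

(iii) Apply Proposition~\ref{prop:measure} to Lebesgue measure on $\Omega^c\cap\overline B$, for which $J_\nu(\ve)=O(\ve^2)$.

We turn to the last assertions. Suppose that the component of $\Omega^c$ containing $x$ is not a point. For small $r$, the $1$-Lipschitz map $y\mapsto|y-x|$ sends $\Omega^c\cap\overline{D(x,r)}$ onto $[0,r]$. So \eqref{eq:thick} holds at $x$ with $s=1$. Countably many one-point components form a polar set.

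Lipschitz domains are Kac regular by the trace theorem. Let $\Omega$ be a Jordan domain and let $u=0$ a.e.\ on $\Omega^c$. Then $u=0$ q.e.\ on the exterior of $\Omega$, which is open and connected and has boundary $\partial\Omega$. For $x\in\partial\Omega$ and small $r$, the exterior therefore contains an arc in $D(x,r)$ of diameter at least $r/2$. This arc carries a probability measure satisfying \eqref{eq:frost} with $s=1$. Now \eqref{eq:mean} shows that $u=0$ q.e.\ on $\partial\Omega$.
\end{proof}

The energy estimate in (i) is the mechanism behind the theorem of Erd\H{o}s and Gillis \cite{EG} that compact sets of finite logarithmic measure are polar; see also \cite{Ca}.

\begin{remark}\label{rem:mesh}
Fix $b\ge1$. By \eqref{eq:index}, Theorem~\ref{th:suff} remains true if $N_k$ is replaced by the number of holes of diameter less than $\ve_k^b$. This applies to meshed domains. Suppose that all holes of $\Omega_k$ have diameter at least $h_k$, where $h_k\to0$, and that $d_H(\Omega_k,\Omega)=O(h_k^\alpha)$ for some $\alpha>0$. Then $\Omega_k\gconv\Omega$, for any limit $\Omega$ and any number of holes.
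\end{remark}

\subsection{Sharpness of the conditions}

\begin{definition}\label{def:tol}
Let $P:(0,1)\to[0,\infty)$. We say that $\Omega$ \emph{tolerates} $P$ if $\Omega_k\gconv\Omega$ whenever the open sets $\Omega_k\subset B$ satisfy
\[
d_H(\Omega_k,\Omega)\le\ve_k\qquad\text{and}\qquad\#\Omega_k\le P(\ve_k)
\]
for some sequence $\ve_k\to0$.
\end{definition}

To reach the logarithmic threshold, we replace the slit of the Ball Pit by a Cantor set that is barely of positive capacity. Such sets are classical in potential theory \cite{Ca}.

\begin{example}[The Cantor Pit]\label{ex:cantor}
Suppose that $\limsup_{\ve\to0}P(\ve)/\log(1/\ve)=\infty$. Start with a closed segment in $B$ of length $\ve_0<1/e$, and put $n_0=1$. For $k\ge1$, the hypothesis allows us to choose $\ve_k<\ve_{k-1}$ so that the integers
\[
b_k=\lceil2^k\log(1/\ve_k)\rceil,\qquad n_k=n_{k-1}b_k
\]
satisfy
\[
4b_k\ve_k\le\ve_{k-1},\qquad k\,n_k\le P(\ve_k).
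\]
Divide each segment of generation $k-1$ into $b_k$ equal cells, and keep the concentric closed segment of length $\ve_k$ in each cell. This gives the $n_k$ segments of generation $k$. Let $K$ be the resulting Cantor set, and let $\nu$ be the probability measure on $K$ that gives mass $1/n_k$ to each segment of generation $k$.

A disc of radius $t$ meets at most $2+2tb_k/\ve_{k-1}$ cells of generation $k$. Hence, for every $x$,
\[
\int_{\ve_k}^{\ve_{k-1}}\nu(D(x,t))\,\frac{dt}t\le\frac{2\log(1/\ve_k)}{n_k}+\frac2{n_{k-1}}\le\frac6{2^{k}} .
\]
Summing over $k$ gives $\int\log^+(\ve_0/|x-y|)\,d\nu(y)\le6$. Thus $K$ is nonpolar, and $\Omega=B\setminus K$ has $\lambda_1(\Omega)>\lambda_1(B)$.

Choose one point of $K$ in each segment of generation $k$. Let $\Omega_k$ be $B$ minus the closed discs of radius $\ve_ke^{-P(\ve_k)}$ about these points. Then $d_H(\Omega_k,\Omega)\le\ve_k$ and $\#\Omega_k\le n_k\le P(\ve_k)$. Once $\ve_k<\dist(K,\partial B)$, each disc has capacity at most $2\pi/P(\ve_k)$ relative to $B$, so their union has capacity at most $2\pi/k$. Removing sets whose capacity tends to zero has no effect in the $\gamma$-limit; see \cite{RT} or \cite[Section~3.4.2]{FKLR}. Therefore $\Omega_k\gconv B$, and
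\[
\lambda_1(\Omega_k)\to\lambda_1(B)<\lambda_1(\Omega).
\]
The radii of the discs also show that, in case (i), the size $\ve^b$ in Remark~\ref{rem:mesh} cannot be replaced by any function that decays faster than all powers of $\ve$.
\end{example}

Recall that a compact set $K$ is \emph{Ahlfors $s$-regular} if it carries a measure $\mu$ with $C^{-1}r^s\le\mu(D(x,r))\le Cr^s$ for $x\in K$ and $0<r\le1$.

\begin{theorem}\label{th:sharp}
Let $P:(0,1)\to[0,\infty)$. All asymptotic conditions refer to $\ve\to0$.
\begin{enumerate}[label=(\alph*)]
\item Every open $\Omega\subset B$ tolerates $P$ if and only if $P(\ve)=O(\log(1/\ve))$.
\item Every open $\Omega\subset B$ with finitely many holes tolerates $P$ if and only if $P(\ve)=o(\ve^{-1})$.
\item If $K\subset B$ is an Ahlfors $s$-regular simple arc, then $B\setminus K$ tolerates $P$ if and only if $P(\ve)=o(\ve^{-s})$.
\item A Jordan or Lipschitz domain $\Omega$ with $\overline\Omega\subset B$ tolerates $P$ if and only if $P(\ve)=o(\ve^{-2})$.
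\end{enumerate}
The same statements hold if $\gamma$-convergence in Definition~\ref{def:tol} is replaced by convergence of every eigenvalue, or by $\sup_n|q_n(\Omega_k)-q_n(\Omega)|\to0$ for a fixed $\tilde K>0$.
\end{theorem}

\begin{proof}
Sufficiency follows from Theorem~\ref{th:suff}. In (c), condition \eqref{eq:thick} follows on $K$ from the mass distribution principle, and it is clear on $B^c$. Necessity in (a) is Example~\ref{ex:cantor}. Necessity in (b) is the case of (c) in which $K$ is a segment.

For (c), suppose that $P(\ve_k)\ge c\ve_k^{-s}$ for some $c>0$ and $\ve_k\to0$. Split $K$ into a closed arc $K_0$ and a half-open end piece $K_1$ of diameter at most $\rho$. A maximal $\ve_k$-separated set $X_k\subset K_1$ has at most $C(\rho/\ve_k)^s$ points when $\ve_k\le\rho$. Fix $\rho$ with $C\rho^s<c$. For large $k$, the set $\Omega_k=B\setminus(K_0\cup X_k)$ satisfies the conditions of Definition~\ref{def:tol}. Since $B\setminus K_0$ is connected and $K_1$ is nonpolar,
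\[
\lambda_1(\Omega_k)=\lambda_1(B\setminus K_0)<\lambda_1(B\setminus K).
\]

For (d), suppose that $P(\ve_k)\ge c\ve_k^{-2}$. Take a disc $D$ with $\overline D\subset B\setminus\overline\Omega$ and a maximal $\ve_k$-separated set $X_k\subset D$. The set $\Omega_k=\Omega\cup(D\setminus X_k)$ is within distance $\ve_k$ of $\Omega$ and has $\#\Omega+\operatorname{card}X_k$ holes. If $D$ is small, this is at most $P(\ve_k)$ for large $k$. The spectrum of $\Omega_k$ consists of that of $\Omega$ together with that of $D$.

In each counterexample some eigenvalue fails to converge to the corresponding eigenvalue of $\Omega$. It remains to note that convergence of all eigenvalues is equivalent to uniform convergence of \eqref{eq:q}. One direction follows from $q_n(\Omega_k)\le q_n(B)\to0$, as in \cite[Section~3.5]{FKLR}. The other holds because $q_j/q_{j-1}$ determines $\lambda_j$ continuously.
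\end{proof}

For instance, the Koch snowflake domain tolerates exactly the functions $o(\ve^{-2})$. A box slit along one side of the snowflake tolerates exactly the functions $o(\ve^{-\log4/\log3})$.

\section{Eigenvalues at the critical number of holes}\label{s:critical}

In this section we compute how far the eigenvalues can drop when the number of holes has the critical order. From now on all holes are counted. For a fixed $\Omega$ put
\[
\cA(p,\ve)=\{V\subset B\text{ open}:\ \#V\le p,\ d_H(V,\Omega)\le\ve\},\qquad
\Lambda_j(p,\ve)=\inf_{V\in\cA(p,\ve)}\lambda_j(V).
\]

\subsection{Two covering lemmas}

The first lemma says that each hole can remove the Dirichlet condition from at most one disc of radius about $\ve$.

\begin{lemma}\label{lem:cut}
Let $V\in\cA(p,\ve)$ and $0<\eta\le1$. There are a union $U$ of at most $p$ closed discs of radius $(1+\eta)\ve$ and a Lipschitz function $\chi:\R^2\to[0,1]$, vanishing on $\Omega^c\setminus U$, such that
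\[
\|\nabla(\chi z)\|+\ve^{-1}\|z-\chi z\|\le C_\eta\|\nabla z\|\qquad(z\in H^1_0(V)).
\]
The constant depends only on $\eta$.
\end{lemma}

\begin{proof}
Centre one disc at a point of each hole of diameter less than $\eta\ve$. Let $L$ be the union of the other components of $V^c$. Every point of $\Omega^c\setminus U$ is within $\ve$ of $L$. Take $\chi=\min\{1,(\dist(\cdot,L)/\ve-1)^+\}$ and apply Lemma~\ref{lem:layer}(a) with $\delta=\eta\ve$.
\end{proof}

The second lemma is a version of the optimality of the hexagonal covering. It rests on Fejes T\'oth's theorem on sums of moments \cite{Gr}: if $S$ is a square, $x_1,\dots,x_n\in\R^2$, and $\psi$ is nondecreasing, then
\begin{equation}\label{eq:FT}
\int_S\min_i\psi(|x-x_i|)\,dx\ge n\int_H\psi(|x|)\,dx,
\end{equation}
where $H$ is a regular hexagon of area $|S|/n$ centred at the origin. We write $c_6=3\sqrt3/2$ for the area of the regular hexagon inscribed in the unit circle.

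\begin{lemma}\label{lem:hex}
Let $E\subset B$ be measurable, and let $U_k$ be a union of at most $p_k$ closed discs of radius $r_k\to0$. If $|E\setminus U_k|\to0$, then $|E|\le c_6\liminf_kp_kr_k^2$.
\end{lemma}

\begin{proof}
Fix $\sigma>0$. Let $\kappa>0$ be the fraction of a regular hexagon of area $(1+\sigma)c_6$ that lies outside the concentric unit disc. Apply \eqref{eq:FT} with $\psi=\mathbf 1_{(r,\infty)}$. It shows that if $n$ discs of radius $r$ leave less than the fraction $\kappa$ of a square $S$ uncovered, then $|S|\le(1+\sigma)c_6nr^2$.

By the theorems of Lebesgue and Vitali, there are finitely many disjoint closed squares $S_i$ with $|S_i\setminus E|<\kappa|S_i|/2$ and $\sum|S_i|\ge|E|-\sigma$. For large $k$ we have $|S_i\setminus U_k|<\kappa|S_i|$, and no disc of $U_k$ meets two of the squares. Summing over $i$ gives $|E|-\sigma\le(1+\sigma)c_6p_kr_k^2$.
\end{proof}

\subsection{The smallest limiting eigenvalues}

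\begin{theorem}\label{th:critical}
Let $\ve_k\to0$ and $0<\tau<\infty$. Assume one of the following.
\begin{enumerate}[label=(\alph*)]
\item $\Omega$ has finitely many holes and $p_k\ve_k^2\to\tau$. Let $\nu$ be area measure on $B\setminus\Omega$, and $\beta=c_6\tau$.
\item $\Omega=B\setminus\Sigma$ for a closed segment $\Sigma\subset B$, and $p_k\ve_k\to\tau$. Let $\nu$ be length measure on $\Sigma$, and $\beta=2\tau$.
\end{enumerate}
Then, for every $j$,
\begin{equation}\label{eq:limit}
\lim_{k\to\infty}\Lambda_j(p_k,\ve_k)=\inf\{\lambda_j(A):\ A\text{ open},\ \Omega\subset A\subset B,\ \nu(A)<\beta\}.
\end{equation}
\end{theorem}

\begin{proof}
\emph{Lower bound.} Let $\Lambda=\liminf_k\Lambda_j(p_k,\ve_k)$. It is finite, since $\Omega\in\cA(p_k,\ve_k)$ for large $k$. Along a subsequence, choose $V_k\in\cA(p_k,\ve_k)$ with $\lambda_j(V_k)\to\Lambda$, such that the first $j$ orthonormal eigenfunctions $u_{k,i}$ converge weakly in $H^1_0(B)$. The limits $u_1,\dots,u_j$ are orthonormal in $L^2$, and $a(u,u)\le\Lambda\|u\|^2$ on their span. Put
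\[
E=\{x\in B\setminus\Omega:\ u_i(x)\ne0\text{ for some }i\}.
\]
We claim that
\begin{equation}\label{eq:E}
\nu(E)\le\beta .
\end{equation}

Fix $\eta\in(0,1]$ and take $U_k,\chi_k$ from Lemma~\ref{lem:cut}. The functions $|\chi_ku_{k,i}-u_i|$ are bounded in $H^1$ and tend to zero in $L^2$, hence weakly in $H^1$. Since $\nu$ has finite energy,
\[
\int_{E\setminus U_k}|u_i|\,d\nu\le\int|\chi_ku_{k,i}-u_i|\,d\nu\to0 .
\]
As $\sum_i|u_i|>0$ on $E$, it follows that $\nu(E\setminus U_k)\to0$. In case (a), Lemma~\ref{lem:hex} gives $\nu(E)\le(1+\eta)^2\beta$. In case (b) we have $\nu(U_k)\le2(1+\eta)p_k\ve_k$, so $\nu(E)\le(1+\eta)\beta$. Letting $\eta\to0$ proves \eqref{eq:E}.

If equality holds in \eqref{eq:E}, choose $x_0$ in the support of $\nu|_E$. Truncate the $u_i$ at a high level and multiply them by a logarithmic cut-off that vanishes near $x_0$. In either case we obtain functions $v_i$, arbitrarily close to $u_i$ in $H^1_0(B)$, that vanish q.e.\ outside $\Omega\cup E'$, where $E'\subset E$ and $\nu(E')<\beta$. By outer regularity, $E'$ lies in an open set $O\subset B$ with $\nu(O)<\beta$. The set $A=\Omega\cup O$ is admissible in \eqref{eq:limit}, and $v_i\in H^1_0(A)$ by (F1). By the min--max principle, the right side of \eqref{eq:limit} is at most $\Lambda$.

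\emph{Upper bound.} Let $A$ be admissible in \eqref{eq:limit}, and let $A'$ be open with $\overline{A'}\subset A$. We can choose $A'$ so that $\lambda_j(A')$ is arbitrarily close to $\lambda_j(A)$. It is therefore enough to find, for large $k$, a set $V_k\in\cA(p_k,\ve_k)$ that contains all but finitely many points of $A'$. The compact set $K=\overline{A'}\setminus\Omega$ has $\nu(K)<\beta$.

In case (b), cover $K$ by finitely many relatively open intervals of $\Sigma$ of total length $l<2\tau$. Replace them by an $\ve_k$-dense subset of $l/(2\ve_k)+O(1)$ points, and keep the rest of $\Sigma$. The complement in $B$ of the resulting set is the required $V_k$.

In case (a), cover $K$ by a finite union $W$ of open squares with $\overline W\subset B$ and $|W|<\beta$. Tile the plane by regular hexagons of circumradius $\ve_k$. Let $X_k$ be the set of centres of the hexagons that meet $W\setminus\Omega$. Then
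\[
c_6\ve_k^2\operatorname{card}X_k\le|W|+O(\ve_k).
\]
Let $Z_k$ be the closed $\ve_k$-neighbourhood of $\Omega^c\setminus W$, and put $V_k=(Z_k\cup X_k)^c$. Then $V_k\subset B$ and $d_H(V_k,\Omega)\le\ve_k$. The closed set $\Omega^c\setminus W$ is disjoint from $\overline{A'}$, so $A'\setminus X_k\subset V_k$ for large $k$.

It remains to count the holes. By the boundary bumping theorem for continua, applied on the sphere, every component of $\Omega^c\setminus W$ either is a component of $\Omega^c$ or meets $\partial W$. So every component of $Z_k$ contains a component of $\Omega^c$ or a disc of radius $\ve_k$ centred on $\partial W$. Hence $Z_k$ has $O(1/\ve_k)$ components. Since $|W|<c_6\tau$, we obtain $\#V_k\le\operatorname{card}X_k+O(1/\ve_k)\le p_k$ for large $k$.
\end{proof}

\begin{example}[The disc]
Let $G=I$ and let $\Omega$ be a disc. Assume that $B$ contains the concentric disc of area $|\Omega|+c_6\tau$. If $p_k\ve_k^2\to\tau>0$, the Faber--Krahn inequality evaluates \eqref{eq:limit}:
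\[
\lim_{k\to\infty}\Lambda_1(p_k,\ve_k)=\lambda_1(\Omega)\,\frac{|\Omega|}{|\Omega|+\frac{3\sqrt3}2\tau}.
\]
\end{example}

\begin{example}[Optimality of the Ball Pit]
In \cite[Section~3.4.2]{FKLR}, the slit $\Sigma$ has length one, $p_k=k$, and one can take $\ve_k=1/(2k)$. Thus $\tau=1/2$, and the eigenvalues converge to those of the square $B$. No smaller $\tau$ achieves this. Indeed, if $\lambda_1(V_k)\to\lambda_1(B)$, then $u_1$ in the proof above is a first eigenfunction of $B$. So $\nu(E)=1$, and \eqref{eq:E} gives $2\tau\ge1$.
\end{example}

We can now characterize the finitely connected sets that have the highest threshold.

\begin{corollary}
An open set $\Omega\subset B$ with finitely many holes tolerates every $P(\ve)=o(\ve^{-2})$ if and only if it is Kac regular.
\end{corollary}

\begin{proof}
Sufficiency is Theorem~\ref{th:suff}(iii). Conversely, let $u\in H^1_0(B)\setminus H^1_0(\Omega)$ vanish a.e.\ on $\Omega^c$. Let $\lambda_j(Y)$ be the eigenvalues of the form $a$ on $Y=H^1_0(\Omega)+\R u$. Then $\lambda_j(Y)<\lambda_j(\Omega)$ for some $j$. Otherwise, by induction on $j$, the eigenfunctions of $\Omega$ would be a complete system of eigenfunctions for $Y$, which would force $Y=H^1_0(\Omega)$.

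By outer regularity and (F1), $Y\subset H^1_0(A)$ for open sets $\Omega\subset A\subset B$ with $|A\setminus\Omega|$ arbitrarily small. Apply Theorem~\ref{th:critical}(a) with $\tau=1/n$. We obtain $\ve_n\downarrow0$ and $V_n\in\cA(\ve_n^{-2}/n,\ve_n)$ with $\lambda_j(V_n)\le\lambda_j(Y)+1/n$. So $\Omega$ does not tolerate the function that equals $\ve_n^{-2}/n$ at $\ve_n$ and zero elsewhere.
\end{proof}

\section{Error estimates in terms of the Hausdorff distance and the number of holes}\label{s:rates}

In this section we make the continuity quantitative. We first let both sets vary, and then fix the limit.

\subsection{The modulus of continuity in \v{S}ver\'ak's theorem}

\begin{theorem}\label{th:modulus}
There are $C,\ve_0>0$, depending only on $B$ and $G$, such that for all integers $p\ge1$ and all $0<\ve<\ve_0$,
\[
\frac1C\min\Bigl\{1,\frac p{\log(1/\ve)}\Bigr\}
\le\sup\Bigl|\frac1{\lambda_j(V)}-\frac1{\lambda_j(V')}\Bigr|
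\le C\min\Bigl\{1,\frac p{\log(1/\ve)}\Bigr\}.
\]
The supremum is over all $j$ and all nonempty open $V,V'\subset B$ with at most $p$ holes and $d_H(V,V')\le\ve$. The lower bound holds already for $j=1$.
\end{theorem}

\begin{proof}
All reciprocal eigenvalues are at most $1/\lambda_1(B)$. By \eqref{eq:inner}, monotonicity and symmetry, the upper bound will follow from $\|R_V-R_{V^\ve}\|\le Cp/\log(1/\ve)$, where $R_\emptyset=0$.

Let $\|f\|=1$ and $u=R_Vf$. Then $\|\nabla u\|+\|u\|_\infty\le C$ by \cite[Theorem~8.16]{GT}. Put $d=\dist(\cdot,V^c)$. Let $\zeta$ equal $1$ for $d\le\ve$, equal $0$ for $d\ge\sqrt\ve$, and be affine in $\log d$ in between. We have $(1-\zeta)u\in H^1_0(V^\ve)$, and $R_{V^\ve}f$ is the $a$-orthogonal projection of $u$ onto this space. Hence
\[
0\le\langle(R_V-R_{V^\ve})f,f\rangle\le a(\zeta u,\zeta u)=\int f\zeta^2u+\int u^2\,G\nabla\zeta\cdot\nabla\zeta .
\]
Lemma~\ref{lem:layer}(b) gives $\int_{\{d\le2t\}}u^2\le Cpt^2$ for all $t>0$. So the first term is at most $C\sqrt{p\ve}$. For the second, use $|\nabla\zeta|\le2/(d\log(1/\ve))$ and split $\{\ve<d<\sqrt\ve\}$ into $O(\log(1/\ve))$ dyadic layers. Each layer contributes at most $Cp/\log^2(1/\ve)$. This proves the upper bound.

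For the lower bound, place $n=\min\{p,\lfloor\log(1/\ve)\rfloor\}$ equally spaced points on a fixed closed segment in $B$. Let $V$ be $B$ minus these points, and let $V'$ be $B$ minus the closed discs of radius $\ve$ about them. The uniform probability measure $\nu$ on the $n$ circles satisfies $I(\nu)\le C+n^{-1}\log(1/\ve)$. Let $\vp_1>0$ be the first eigenfunction of $B$. For every $v\in H^1_0(V')$, (F2) gives
\[
c\le\int\vp_1\,d\nu=\int(\vp_1-v)\,d\nu\le C\bigl(n^{-1}\log(1/\ve)\bigr)^{1/2}\|\nabla(\vp_1-v)\| .
\]
Since $\lambda_1(V)=\lambda_1(B)$, inequality \eqref{eq:gap} yields $\lambda_1(V')-\lambda_1(V)\ge c'n/\log(1/\ve)$. The claim for the reciprocals follows because $n\le\log(1/\ve)$.
\end{proof}

\subsection{Sharp estimates for a convex domain and a slit rectangle}

\begin{theorem}\label{th:rates}
Let $G=I$, and assume one of the following.
\begin{enumerate}[label=(\alph*)]
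\item $\Omega$ is convex, $\overline\Omega\subset B$, and $\omega=\ve+p\ve^2$.
\item $\Omega=B\setminus\Sigma$ for a closed segment $\Sigma\subset B$, and $\omega=\ve\log(1/\ve)+p\ve$.
\end{enumerate}
For each $j$ there are $C,\omega_0>0$, depending on $j$, $\Omega$ and $B$, such that for all integers $p\ge1$ and all $0<\ve<1/2$ with $\omega\le\omega_0$,
\[
\sup_{V\in\cA(p,\ve)}|\lambda_j(V)-\lambda_j(\Omega)|\le C\omega .
\]
For $j=1$ the supremum is also at least $\omega/C$.
\end{theorem}

\begin{proof}
We regard $H^1_0(V)$ as a nonconforming approximation of $H^1_0(\Omega)$, as in Strang's second lemma for finite elements.

\emph{Step 1: the eigenfunctions.} Let $\vp$ be a normalized eigenfunction of $\Omega$ for $\lambda=\lambda_j(\Omega)$. We recall its boundary behaviour; see \cite{Gv}. In case (a), $\vp\in H^2(\Omega)$. Moreover, $\nabla\vp$ is bounded, by barriers at supporting lines and interior estimates. In case (b), $\nabla\vp$ is bounded away from the tips of $\Sigma$. Near a tip, separation of variables gives
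\begin{equation}\label{eq:tip}
\nabla\vp=c_\vp\nabla\bigl(r^{1/2}\sin(\vartheta/2)\bigr)+O(1),\qquad0<\vartheta<2\pi,
\end{equation}
where $c_\vp>0$ if $\vp>0$. Let $\zeta=\min\{1,(2-\dist(\cdot,\Omega^c)/\ve)^+\}$. Integrating these gradient bounds gives
\begin{equation}\label{eq:collar}
\int_{\{\zeta>0\}}\bigl(|\nabla\vp|^2+\ve^{-2}\vp^2\bigr)\le C\omega .
\end{equation}
For $v\in H^1_0(B)$, Green's formula gives
\[
\ell(v):=\lambda\int\vp v-\int\nabla\vp\cdot\nabla v=\int_{B\cap\partial\Omega}g\,v .
\]
Here $g$ is the inward normal derivative of $\vp$, summed over the two sides of the slit in case (b). It is bounded in case (a). In case (b), $|g|\le Cr^{-1/2}$, where $r$ is the distance to the nearer tip.

\emph{Step 2: the consistency error.} We show that
\begin{equation}\label{eq:cons}
|\ell(z)|\le C\omega^{1/2}\|\nabla z\|\qquad(z\in H^1_0(V),\ V\in\cA(p,\ve)).
\end{equation}
Take $U$ and $\chi$ from Lemma~\ref{lem:cut} with $\eta=1$, and write $v=\chi z$ and $y=z-v$. By \eqref{eq:collar},
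\[
|\ell(y)|=|\ell(\zeta y)|\le C\omega^{1/2}\bigl(\|\nabla y\|+\ve^{-1}\|y\|\bigr)\le C\omega^{1/2}\|\nabla z\| .
\]
The function $v$ vanishes on $\Omega^c\setminus U$. In case (a), the $W^{1,1}$ trace theorem on $B\setminus\overline\Omega$ gives
\[
|\ell(v)|\le C\int_{U}\bigl(|\nabla v|+|v|\bigr)\le C(p\ve^2)^{1/2}\|\nabla z\| .
\]
In case (b), the trace of $v$ on $\Sigma$ vanishes outside a set of length at most $l=4p\ve$. The embedding $H^{1/4}(\Sigma)\subset L^4(\Sigma)$, interpolation, H\"older's inequality and the trace theorem give
\[
\|v\|_{L^4(\Sigma)}^2\le C\|v\|_{L^2(\Sigma)}\|v\|_{H^{1/2}(\Sigma)}\le Cl^{1/4}\|v\|_{L^4(\Sigma)}\|\nabla z\| .
\]
Also $\|g\|_{L^{4/3}(\Sigma\cap U)}\le Cl^{1/4}$. Hence $|\ell(v)|\le Cl^{1/2}\|\nabla z\|$, and \eqref{eq:cons} follows.

\emph{Step 3: the eigenvalues.} Put $f=\lambda\vp$, so that $R_\Omega f=\vp$. The function $(1-\zeta)\vp$ lies in both $H^1_0(\Omega)$ and $H^1_0(V)$. For $z=R_Vf-(1-\zeta)\vp$ we therefore have
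\[
\|\nabla z\|^2=\ell(z)+\int\nabla(\zeta\vp)\cdot\nabla z,\qquad
\langle(R_V-R_\Omega)f,f\rangle=\|\nabla z\|^2-\|\nabla(\zeta\vp)\|^2 .
\]
By \eqref{eq:collar} and \eqref{eq:cons}, $\|\nabla z\|^2\le C\omega$. With $T=R_V-R_\Omega$ we have $Tf=z-\zeta\vp$, and so
\begin{equation}\label{eq:res}
|\langle T\vp,\vp\rangle|+\|T\vp\|^2\le C\omega,
\end{equation}
uniformly over the normalized eigenfunctions $\vp$ for $\lambda$.

We finish with a standard perturbation argument \cite{Os}. By Theorem~\ref{th:suff} and (F3), $\|T\|$ is as small as we wish if $\omega_0$ is small. Let $\mu=1/\lambda_j(V)$, so that $|\mu-1/\lambda|\le\|T\|$. Let $\Pi$ be the orthogonal projection onto the complement of the $\lambda$-eigenspace of $\Omega$. Write an eigenvector of $R_V$ for $\mu$ as $\vp+\psi$, with $\Pi\vp=0$ and $\Pi\psi=\psi$. Then $(\mu-\Pi R_V\Pi)\psi=\Pi T\vp$, and the spectral gap gives $\|\psi\|\le C\|T\vp\|$. Thus $\vp\ne0$, and we normalize $\|\vp\|=1$. Taking the inner product of the eigenvalue equation with $\vp$ gives
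\[
\mu-1/\lambda=\langle T\vp,\vp+\psi\rangle .
\]
The upper bound now follows from \eqref{eq:res}.

\emph{Step 4: the lower bounds.} Let $j=1$ and $\vp>0$. The set $\Omega^\ve$ belongs to $\cA(p,\ve)$, and \eqref{eq:gap} gives
\[
\lambda_1(\Omega^\ve)-\lambda\ge c\,e,\qquad e=\int_{\Omega\setminus\Omega^\ve}|\nabla\vp|^2 .
\]
In case (b), \eqref{eq:tip} gives $e\ge c\,\ve\log(1/\ve)$. In case (a), test the equation for $\vp$ with $\min\{1,\dist(\cdot,\Omega^c)/\ve\}$. This gives $c\le\ve^{-1}|\Omega\setminus\Omega^\ve|^{1/2}e^{1/2}$, so $e\ge c\,\ve$. It remains to produce the terms containing $p$.

In case (a), put the origin in $\Omega$. For small $t\ge\ve$, a maximal $\ve$-separated set $X\subset(1+t)\Omega\setminus\Omega$ has at most $C_1t/\ve^2$ points. Take $t=p\ve^2/C_1$. If $t<\ve$, the previous example suffices. Otherwise $V=(1+t)\Omega\setminus X$ belongs to $\cA(p,\ve)$, and $\lambda_1(V)=(1+t)^{-2}\lambda$.

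In case (b) we may assume $p\ge2$. Replace an end piece of $\Sigma$ of length $t=(p-1)\ve$ by $p-1$ points at spacing $\ve$. This gives $V\in\cA(p,\ve)$. Let $w\ge0$ be a standard bump function of height one on the disc of radius $t/4$ about the midpoint of that piece. Then $\vp,w\in H^1_0(V)$, the norm $\|\nabla w\|$ is independent of $t$, and $\ell(w)\ge c\,t^{1/2}$ by \eqref{eq:tip}. For $v=\vp+\ell(w)\|\nabla w\|^{-2}w$ we get
\[
\|\nabla v\|^2-\lambda\|v\|^2\le-\ell(w)^2\|\nabla w\|^{-2}\le-c\,t .
\]
Since $\|v\|\le C$, this shows that $\lambda-\lambda_1(V)\ge c\,p\ve$.
\end{proof}

\subsection{Conclusions and future directions}

The bound on the number of holes in \v{S}ver\'ak's theorem, and in the continuity result of \cite{FKLR} for \eqref{eq:q}, can be relaxed to logarithmic growth. For arbitrary limits it can be relaxed no further. Information on the limit raises the threshold to a power of $1/\ve$, and for a slit along a regular arc the exponent is the dimension of the arc.

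Two questions remain open. We have not characterized the functions tolerated by an arbitrary given set, whose complement may have different dimensions at different scales. Also, the sharp rates of Theorem~\ref{th:rates} use the explicit boundary behaviour of the eigenfunctions. It would be interesting to find their counterparts for the Koch snowflake.

\end{document}
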